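\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\BR}{\mathcal{R}}
\allowdisplaybreaks

\title{On the Delay Distributions That Give Single-Response\\ Stackelberg Games a Unique Mean Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

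\begin{document}
\maketitle

\begin{abstract}
In this article, we determine which distributions of the response time delay make the followers' reaction to a Stackelberg leader unique. We work in a single-response model. The leader commits to a deterministic control of the drift and the nondegenerate volatility of a Brownian state. Each follower observes the leader with a private delay of law $\pi_\Delta$ and then chooses one bounded action at a strongly convex cost. The return on this action is either an arbitrary Lipschitz function of the leader's state plus the mean action, or a Lipschitz function of the state and the whole empirical distribution, with strategic complementarities and uniformly increasing marginal returns in the state. We prove that the mean field equilibrium is unique for all such costs if and only if
\[
\liminf_{h\downarrow0}h^{-1/2}\,\pi_\Delta([\delta-h,\delta])=0\qquad\text{for $\pi_\Delta$-almost every }\delta .
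\]
Under this condition, all Nash equilibria of the $N$-player games converge to that equilibrium. The rate is $\mathcal O(N^{-1/2})$ for scalar actions, and the constant involves $\pi_\Delta$ only through an upper bound on the delay. When the condition fails, there is a constrained linear quadratic game in which the leader's optimistic and pessimistic values stay apart as $N\to\infty$. Every absolutely continuous law satisfies the condition, no law with an atom does, and a symmetric Cantor law does exactly when its dimension is at least $1/2$.\\

\noindent\textbf{Keywords:} Stackelberg games; Mean field limit; Response time delay; Restoration of uniqueness; Equilibrium selection; Singular measures

\noindent\textbf{Mathematics Subject Classification (2020):} 91A65; 91A16; 91A27; 28A80
\end{abstract}

\section{Introduction}

Mean field games \cite{HMC,LL} replace a large population of interacting players by a representative player and a fixed point condition. In a mean field Stackelberg game, a leader announces a control $v_0$, the followers settle on a fixed point $z[v_0]$, and the leader optimizes over $v_0$. This procedure is unambiguous only if the fixed point is unique. Otherwise the leader's cost depends on the equilibrium that the followers select, and the limiting problem may be a poor guide to the finite game. Existence, sensitivity and convergence for such games are studied in \cite{BCR,Djete,GHZ}, among others.

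Bensoussan, Chau and Yam \cite{BCY} introduced followers who observe the leader with hidden random delays, drawn independently from a law $\pi_\Delta$. Bensoussan, Huang, Wang and Yam \cite{BHWY} allow general nonlinear coefficients. Taking the response map $v_0\mapsto z[v_0]$ as given, they show that the mean field strategies form an approximate equilibrium of the $N$-player game. They treat degenerate, discrete and general $\pi_\Delta$ in turn, and their bounds are weakest in the last case. In these works, heterogeneity of the delays is a difficulty to be overcome.

In this article, we ask whether that heterogeneity can be the reason why $z[v_0]$ is well defined. \emph{For which laws $\pi_\Delta$ is the followers' equilibrium unique however strong their interaction is, and for which laws do all Nash equilibria of the finite games converge to it?} We answer this in a version of the model that isolates the effect of $\pi_\Delta$. It keeps the hidden delays, the interaction through the empirical distribution and the leader's control of the volatility. It differs from \cite{BHWY} in two ways. First, each follower acts once, so he has no state dynamics and no earlier mean field to observe. Second, the leader's control is deterministic and her coefficients do not depend on the states. Remark~\ref{rem:adapted} shows that the result is false for general adapted controls.

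Call $\pi_\Delta$ \emph{dispersed} if
\begin{equation}\label{eq:dispersed}
\liminf_{h\downarrow0}\frac{\pi_\Delta([\delta-h,\delta])}{\sqrt h}=0\qquad\text{for $\pi_\Delta$-a.e. }\delta .
\end{equation}
The numerator is the mass of the followers who are at most $h$ faster than a given follower. The denominator is the size of the news that they may have seen and he has not. Our main result, Theorem~\ref{thm:main}, is that \eqref{eq:dispersed} is necessary and sufficient for uniqueness in each of two classes of costs. The first has scalar actions and an arbitrary Lipschitz coupling through the mean, with no monotonicity. The second has actions of any dimension and general dependence on the distribution, under strategic complementarities and uniform monotonicity in the leader's state.

The finite games obey the same dichotomy. For dispersed delays, every Nash equilibrium is within the sampling error of the limit, which is $\mathcal O(N^{-1/2})$ for scalar actions. The constant does not deteriorate as $\pi_\Delta$ approaches a law that violates \eqref{eq:dispersed}. For any other law, a constrained linear quadratic game has two sequences of exact Nash equilibria that stay a fixed distance apart. In particular the discrete laws, which have the best bounds in \cite{BHWY}, all fail here. Removing the atoms is not enough: the Cantor law with ratio $1/4$ is dispersed, and the one with ratio $1/5$ is not.

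That Brownian shocks can restore uniqueness is known. Frankel and Pauzner \cite{FP} and Burdzy, Frankel and Pauzner \cite{BFP} proved it for binary coordination games with Poisson revision times. Related mechanisms appear in global games \cite{CvD,FMP} and in games with unsynchronized clocks \cite{Morris}. For mean field games, Foguen Tchuendom \cite{FT} deduced uniqueness from the theory of nondegenerate forward-backward SDEs \cite{Delarue,MPY}; see \cite{DFT,Selection} for selection results. If $\pi_\Delta$ has a smooth positive density, our first class of costs leads to such an equation in the delay variable, and we regard uniqueness in that case as known. In a discrete-time model of private learning, Koh, Li and Uzui \cite{KLU} found a comparable threshold, namely quadratic growth of the precision of beliefs. To the best of our knowledge, no earlier work characterizes the delay laws, or the laws of move times, that give uniqueness.

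For a general law, the drift of the forward-backward system is singular with respect to its noise, so the nondegenerate theory does not apply. We instead use Vitali's covering theorem to remove a small mass of followers, so that the rest fall into blocks separated by large amounts of noise. The reduced game is uniquely solvable, and we compare with it by estimates that do not depend on the blocks. The comparison builds on the translation argument of \cite{FP,FMP}. Without complementarities, a one-sided Lipschitz bound of Oleinik type takes the place of monotonicity. For necessity, a Marcinkiewicz integral \cite{Stein} produces a set of followers of positive mass who can sustain either of two conventions against the noise.

The article proceeds as follows. Section~\ref{sec:formulation} describes dispersed laws and formulates the games. Section~\ref{sec:estimates} gives the assumptions and the key stability estimate. Section~\ref{sec:convergence} proves convergence for dispersed delays and its failure otherwise. Section~\ref{sec:stackelberg} treats the leader and contains the main theorem, and Section~\ref{sec:conclusion} lists open questions. The longer proofs for Sections~\ref{sec:formulation} and \ref{sec:estimates} are in the appendices.

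\section{Preliminaries and Problem Formulation}\label{sec:formulation}

\subsection{Dispersed delay distributions and some properties}

Fix $0\le a\le b<T$ and a random delay $\Delta$ with law $\pi_\Delta$ on $[a,b]$. We rank the followers from the slowest to the fastest. The follower of \emph{rank} $\tau\in(0,1]$ has delay $T-s(\tau)$, where
\[
s(\tau):=\min\{t:\PP(T-\Delta\le t)\ge\tau\}.
\]
We put $s(\tau):=T$ for $\tau>1$. The function $s$ is nondecreasing and left-continuous, and a uniformly distributed rank has a delay of law $\pi_\Delta$. The set of \emph{clustered ranks} is
\[
\CC:=\Big\{\tau\in(0,1):\ \sup_{t>0}\frac{s(\tau+t)-s(\tau)}{t^2}<\infty\Big\}.
\]
Lebesgue measure is denoted by $|\cdot|$. The next three lemmas are proved in Appendix~\ref{app:laws}.

\begin{lemma}\label{lem:laws}
The law $\pi_\Delta$ is dispersed if and only if $|\CC|=0$. Absolutely continuous laws are dispersed, and laws with an atom are not. If $a<b$, $0<\varrho<1/2$ and
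\[
\Delta=a+(b-a)(1-\varrho)\sum_{k\ge1}\varrho^{k-1}\iota_k
\]
with independent fair bits $\iota_k\in\{0,1\}$, then $\pi_\Delta$ is dispersed if and only if $\varrho\ge1/4$. Equivalently, its dimension $\log2/\log(1/\varrho)$ must be at least $1/2$.
\end{lemma}

\begin{lemma}\label{lem:blocks}
Let $\tau_*\in[0,1]$ and $|\CC\cap(0,\tau_*)|=0$. For any $\kappa,\vartheta>0$ there are $J\ge0$ and points $0<l_1<r_1<r_1'<l_2<\dots<r_J'<\tau_*$ such that the blocks $B_j:=[l_j,r_j]$ satisfy
\[
\sum_{j=1}^J|B_j|\ge\tau_*-\kappa,\qquad |B_j|\le\vartheta\sqrt{s(r_j')-s(r_j)} .
\]
\end{lemma}

\begin{lemma}\label{lem:window}
Let $\tau_*\in(0,1]$ and $|\CC\cap(0,\tau_*)|>0$. There are $\tau_1\in(0,\tau_*)$ and $K<\infty$ such that the set
\[
\KK:=\{\tau:Q(\tau)\le K\},\qquad Q(\tau):=\sum_{k\ge0}4^k\big(s(\tau+2^{-k})-s(\tau)\big),
\]
has the following property. For every $\kappa>0$ there is $\tau_0\in\KK\cap(0,\tau_1)$ such that, with $m:=\tau_1-\tau_0$,
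\begin{equation}\label{eq:window}
|[\tau_0,\tau_1]\setminus\KK|\le\kappa m,\qquad |\{\tau<\tau_0:s(\tau)=s(\tau_0)\}|<\kappa m .
\end{equation}
\end{lemma}

The action set is $A:=[-R,R]^{n_1}$, ordered componentwise, and $D$ is its diameter. We write $W_1$ for the Wasserstein distance between measures of equal mass on $A$, and $\bar z$ for the mean of a probability measure $z$. By \cite[Theorem 1]{FG}, the empirical measure of $N$ independent samples from any law on $A$ is at expected $W_1$-distance at most $C(n_1,R)\,\omega_N$ from that law, where
\begin{equation}\label{eq:sampling}
\omega_N:=\begin{cases}N^{-1/2},&n_1=1,\\ N^{-1/2}\log(1+N),&n_1=2,\\ N^{-1/n_1},&n_1\ge3.\end{cases}
\end{equation}
Let $P_h$ denote convolution with the centered Gaussian law of variance $h$. Differentiating the kernel gives
\begin{equation}\label{eq:heat}
\operatorname{Lip}(P_h\varphi)\le h^{-1/2}\sup|\varphi|\qquad\text{for bounded Borel }\varphi\text{ and }h>0 .
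\end{equation}

\subsection{Problem formulation}

\subsubsection{$N$-player Stackelberg game}

Let $W_0$ be a real Brownian motion for a filtration $(\F_t)_{t\le T}$ satisfying the usual conditions. The leader picks $v_0$ from a nonempty set $\mathcal U_0$ of deterministic Borel controls, and her state is
\[
x_0(t)=\xi_0+\int_0^tg_0(v_0(r))\,dr+\int_0^t\sigma_0(v_0(r))\,dW_0(r).
\]
Here $\xi_0\in\mathbb R$, the coefficients are Borel, $g_0$ is bounded and $0<\underline\sigma\le\sigma_0\le\overline\sigma$. The forecast $M(t):=\E[x_0(T)|\F_t]$ is a continuous Gaussian martingale whose increments after $t$ are independent of $\F_t$. We set
\[
\HH_\tau:=\F_{s(\tau)},\qquad h_*:=\underline\sigma^2(T-b)\le\operatorname{Var}M(T-b).
\]

The $N\ge2$ followers have independent uniform ranks $\tau^1,\dots,\tau^N$, independent of $\F_T$, and each knows only his own. Follower $i$ acts at time $T$ on the information $\F_{T-\Delta_i}$, where $\Delta_i=T-s(\tau^i)$. Thus a \emph{strategy} is a jointly measurable $A$-valued family $\alpha=(\alpha_\tau)_{0<\tau<1}$ in which $\alpha_\tau$ is $\HH_\tau$-measurable. Strategies are compared $d\tau\otimes d\PP$-a.e., and
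\[
\|\alpha\|:=\E\int_0^1|\alpha_\tau|\,d\tau .
\]
For a profile $\boldsymbol\alpha=(\alpha^1,\dots,\alpha^N)$, let $z^N$ be the empirical distribution of the actions $\alpha^j_{\tau^j}$, and let $z^{N,i}$ be that of the actions with $j\ne i$. When his rank is $\tau$, follower $i$ minimizes
\[
F^i_\tau(v):=\E\big[f_1(v,z^{N,i},x_0(T))\,\big|\,\HH_\tau\big],\qquad v\in A .
\]
Conditional expectations are taken in $C(A)$ and are right-continuous in time. Under the assumptions below the minimizer is unique. Hence best responses are strategies, and they depend on the rank only through the delay. The leader's cost is
\[
\mathcal J^{0,N}(v_0,\boldsymbol\alpha):=\E\Big[\int_0^Tf_0(x_0(t),v_0(t))\,dt+h_0(x_0(T),z^N)\Big],
\]
where $f_0,h_0$ are bounded and Borel, and $h_0$ is $L_0$-Lipschitz in the measure for $W_1$.

\begin{problem}[$N$-player game]\label{pb:N}
Fix a tolerance $\epsilon\ge0$.

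Step 1. Given $v_0$, find the set $\mathcal E^{N,\epsilon}(v_0)$ of $\epsilon$-Nash equilibria. These are the profiles with $F^i_\tau(\alpha^i_\tau)\le\min_AF^i_\tau+\epsilon$, $d\tau\otimes d\PP$-a.e., for every $i$. For $\epsilon=0$ they are the Nash equilibria.

Step 2. Find the leader's optimistic and pessimistic values
\[
V_-^{N,\epsilon}:=\inf_{v_0}\inf_{\boldsymbol\alpha\in\mathcal E^{N,\epsilon}(v_0)}\mathcal J^{0,N}(v_0,\boldsymbol\alpha),\qquad
V_+^{N,\epsilon}:=\inf_{v_0}\sup_{\boldsymbol\alpha\in\mathcal E^{N,\epsilon}(v_0)}\mathcal J^{0,N}(v_0,\boldsymbol\alpha).
\]
\end{problem}

In contrast with \cite[Definition 1]{BHWY}, the followers are not tied to their mean field strategies when the leader changes her control.

\subsubsection{Limiting mean field Stackelberg game}

A strategy $\alpha$ generates the random distribution $z^\alpha:=\int_0^1\delta_{\alpha_\tau}\,d\tau$. The best response to it is
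\[
(\BR_\infty\alpha)_\tau:=\operatorname*{argmin}_{v\in A}\E\big[f_1(v,z^\alpha,x_0(T))\,\big|\,\HH_\tau\big].
\]
For finite $N$, let $\BR_N\alpha$ be the best response when all the other followers use $\alpha$.

\begin{problem}[Mean field game]\label{pb:MF}
Step 1. Given $v_0$, find the mean field equilibria, that is, the fixed points of $\BR_\infty$.

Step 2. If there is exactly one, denoted by $u[v_0]$, find $V:=\inf_{v_0}\mathcal J^0(v_0)$. Here $\mathcal J^0$ is the leader's cost with $z^N$ replaced by $z[v_0]:=z^{u[v_0]}$.
\end{problem}

\section{Assumptions and Estimates for the Followers' Game}\label{sec:estimates}

We use one of the following two assumptions at a time.

\begin{assumption}[Interaction through the mean]\label{ass:A}
We have $n_1=1$ and
\[
f_1(v,z,x)=c(v)-v\,g(x+\bar z),
\]
where $c$ is continuous and $\ell^{-1}$-strongly convex on $A$, and $g:\mathbb R\to\mathbb R$ is $L$-Lipschitz.
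\end{assumption}

Under Assumption~\ref{ass:A}, let $G$ be a primitive of $g$ and put $\beta(y):=\operatorname{argmax}_{v\in A}\{yv-c(v)\}$. The function $\beta$ is nondecreasing and $\ell$-Lipschitz, and
\[
(\BR_\infty\alpha)_\tau=\beta\big(\E[g(X^\alpha)|\HH_\tau]\big),\qquad X^\alpha:=x_0(T)+\int_0^1\alpha_\tau\,d\tau .
\]
Given $\F_T$, the followers' actions are independent, with variances at most $R^2$. Therefore, with $\eta_N:=LR/\sqrt{N-1}$ and $\eta_\infty:=0$,
\begin{equation}\label{eq:sandwich}
\beta\big(\E[g(X^\alpha)|\HH_\tau]-\eta_N\big)\le(\BR_N\alpha)_\tau\le\beta\big(\E[g(X^\alpha)|\HH_\tau]+\eta_N\big).
\end{equation}

\begin{assumption}[Interaction through the distribution]\label{ass:B}
The function $f_1(\cdot,z,x)$ is $C^1$, $\ell^{-1}$-strongly convex and submodular on $A$, and is normalized by $f_1(0,z,x)=0$. Each component $p_k$ of the marginal gain $p:=-D_vf_1$ is nondecreasing in $z$ for the stochastic order and $L$-Lipschitz in $z$ for $W_1$. Moreover,
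\[
L^{-1}(x'-x)\le p_k(v,z,x')-p_k(v,z,x)\le L(x'-x)\qquad\text{for }x\le x'.
\]
\end{assumption}

Under Assumption~\ref{ass:B}, a change of the distribution is dominated by a shift of the state:
\begin{equation}\label{eq:shift}
p(v,z',x)\le p(v,z,x+L^2w)\qquad\text{whenever }W_1(z,z')\le w .
\end{equation}
For $L>1$, both assumptions cover the constrained linear quadratic cost
\begin{equation}\label{eq:LQ}
f_1(v,z,x)=\tfrac12v^2-Lv\,(x+\bar z),\qquad v\in[-R,R].
\end{equation}

We recall the standard monotone iteration \cite{Topkis}; see \cite{DFFN} for its use in mean field games.

\begin{lemma}\label{lem:monotone}
Suppose that Assumption~\ref{ass:B} holds, or that Assumption~\ref{ass:A} holds with $g$ nondecreasing. For $2\le N\le\infty$, the iterates of $\BR_N$ from the greatest constant strategy decrease to a fixed point $\overline\alpha^N$. It dominates every subsolution, that is, every $\alpha$ with $\alpha\le\BR_N\alpha$. Symmetrically, the iterates from the least constant strategy increase to a fixed point $\underline\alpha^N$, which lies below every supersolution.
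\end{lemma}

\begin{proof}
Let $F,F'$ be $C^1$, submodular and $\ell^{-1}$-strongly convex, with minimizers $v,v'$. Then $|v-v'|\le\ell\sup|DF-DF'|$. If $-DF\le-DF'$, then
\[
0\le F(v\wedge v')-F(v)\le F(v')-F(v\vee v')\le F'(v')-F'(v\vee v')\le0,
\]
so $v\le v'$. Hence $\BR_N$ is order-preserving and $\|\cdot\|$-continuous under Assumption~\ref{ass:B}. Under Assumption~\ref{ass:A} the same follows from the properties of $\beta$ and $g$. So the iterates converge monotonically to fixed points, and the comparisons follow by induction.
\end{proof}

The same proof applies when the state is shifted, or when some ranks have prescribed actions.

Without monotonicity we rely on the next estimate, proved in Appendix~\ref{app:stability}. For $Y\in L^2(\F_T)$, put
\[
Y_\tau:=\E[Y|\HH_\tau],\qquad Z(Y):=\int_0^1\beta(Y_\tau)\,d\tau,\qquad e(Y):=\big|Y-g(x_0(T)+Z(Y))\big| .
\]
Thus $Z(Y)$ is the mean action when the followers anticipate the return $Y$, and $e(Y)$ is the error of this anticipation.

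\begin{lemma}\label{lem:stability}
Suppose that Assumption~\ref{ass:A} holds and that
\begin{equation}\label{eq:partial}
|\CC\cap(0,\tau_*)|=0,\qquad\text{where }\tau_*:=\big(1-1/(\ell L)\big)^+ .
\end{equation}
There is $C=C(\ell,L,R,h_*)$ with the following property. For every $\kappa>0$ there is $K_\kappa<\infty$ such that, for all $\eta\ge0$ and $Y,Y'\in L^2(\F_T)$,
\[
\E|Z(Y)-Z(Y')|\le C(\eta+\kappa)+K_\kappa\,\E\big[(e(Y)-\eta)^++(e(Y')-\eta)^+\big].
\]
\end{lemma}

Only $K_\kappa$ depends on the fine structure of $\pi_\Delta$, and its term vanishes when both errors are bounded by $\eta$. This is why our rates are uniform in the delay law.

\section{Convergence of the $N$-player System}\label{sec:convergence}

In this section the leader's control $v_0$ is fixed. The constants in the theorems do not depend on it.

\subsection{Dispersed delays and interaction through the mean}

\begin{theorem}\label{thm:A}
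Suppose that Assumption~\ref{ass:A} and \eqref{eq:partial} hold; the latter is automatic if $\pi_\Delta$ is dispersed. Then there is exactly one mean field equilibrium $u$. It maximizes the potential
\[
\Psi(\alpha):=\E\Big[G(X^\alpha)-\int_0^1c(\alpha_\tau)\,d\tau\Big].
\]
Every $\boldsymbol\alpha\in\mathcal E^{N,\epsilon}(v_0)$ satisfies
\[
\max_i\|\alpha^i-u\|\le C(\ell,L,R,h_*)\big(N^{-1/2}+\sqrt\epsilon\big).
\]
The set $\mathcal E^{N,\epsilon}(v_0)$ is nonempty if $\epsilon\ge\ell\eta_N^2$, and for all $\epsilon\ge0$ if $g$ is nondecreasing.
\end{theorem}

\begin{proof}
\emph{Uniqueness.} If $\alpha$ is an equilibrium, then $Y:=g(X^\alpha)$ satisfies $\alpha_\tau=\beta(Y_\tau)$ and $e(Y)=0$. Apply Lemma~\ref{lem:stability} with $\eta=0$ and let $\kappa\to0$. Any two equilibria have the same $Z(Y)$, hence the same $Y$, and so they coincide.

\emph{Existence.} Strong convexity gives $y\beta(y)-c(\beta(y))\ge yv-c(v)+|v-\beta(y)|^2/(2\ell)$. Together with the convexity of $c$ and the Lipschitz bound on $G'$, this yields, for $t\in(0,1]$,
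\[
\Psi\big(\alpha+t(\BR_\infty\alpha-\alpha)\big)-\Psi(\alpha)\ge\Big(\frac t{2\ell}-\frac{Lt^2}2\Big)\,\E\int_0^1|\BR_\infty\alpha-\alpha|^2\,d\tau .
\]
The functional $\Psi$ is bounded. Fixing $t$ small, we see that a maximizing sequence $(\alpha^{(k)})$ satisfies $\|\BR_\infty\alpha^{(k)}-\alpha^{(k)}\|\to0$. For $Y^k:=g(X^{\alpha^{(k)}})$ we have $Z(Y^k)=\int_0^1\BR_\infty\alpha^{(k)}d\tau$, so $\E\,e(Y^k)\to0$. By Lemma~\ref{lem:stability}, $Z(Y^k)$ is Cauchy in $L^1$. Then, in turn, $X^{\alpha^{(k)}}$, $Y^k$, $\BR_\infty\alpha^{(k)}$ and $\alpha^{(k)}$ converge in $L^1$. The limit $u$ of $\alpha^{(k)}$ is a fixed point and maximizes $\Psi$.

\emph{Rate.} Let $\boldsymbol\alpha\in\mathcal E^{N,\epsilon}(v_0)$, and put $\bar Z:=N^{-1}\sum_i\int_0^1\alpha^i_\tau\,d\tau$ and $Y:=g(x_0(T)+\bar Z)$. By conditional independence,
\[
\E\big[|\bar z^{N,i}-\bar Z|\,\big|\,\F_T\big]\le 2R/N+R/\sqrt N\le3R/\sqrt N .
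\]
An $\epsilon$-minimizer of $F^i_\tau$ is within $\sqrt{2\ell\epsilon}$ of the minimizer. Hence
\[
|\alpha^i_\tau-\beta(Y_\tau)|\le\eta_0:=3\ell LR/\sqrt N+\sqrt{2\ell\epsilon}\qquad\text{a.e., for every }i .
\]
It follows that $|\bar Z-Z(Y)|\le\eta_0$ and $e(Y)\le L\eta_0$ almost surely. Apply Lemma~\ref{lem:stability} to $Y$ and $Y':=g(X^u)$ with $\eta=L\eta_0$, and let $\kappa\to0$. We obtain $\E|Y-Y'|\le L(1+CL)\eta_0$. Since $\|\alpha^i-u\|\le\eta_0+\ell\,\E|Y-Y'|$, the rate follows.

\emph{Nonemptiness.} If everybody uses $u$, the expected return $y$ of a follower of rank $\tau$ satisfies $|y-Y'_\tau|\le\eta_N$. By deviating he gains at most $|y-Y'_\tau|\,|\beta(y)-\beta(Y'_\tau)|\le\ell\eta_N^2$. For nondecreasing $g$, Lemma~\ref{lem:monotone} provides a symmetric Nash equilibrium.
\end{proof}

The potential identifies the equilibrium that survives when the delays are short.

\begin{proposition}
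Suppose that Assumption~\ref{ass:A} holds and $\pi_\Delta$ is dispersed. Let $Z^\varsigma$ be the equilibrium mean action when $\Delta$ is replaced by $\varsigma\Delta$, $0<\varsigma\le1$. As $\varsigma\to0$, $Z^\varsigma$ converges in probability to the a.s.\ unique maximizer of $v\mapsto G(x_0(T)+v)-c(v)$ on $A$.
\end{proposition}

\begin{proof}
Scaling preserves \eqref{eq:dispersed}. The function $\Upsilon(x):=\max_v\{G(x+v)-c(v)\}$ is locally Lipschitz. At a point of differentiability, any maximizer satisfies $g(x+v)=\Upsilon'(x)$ and $v=\beta(g(x+v))$. So the maximizer $\hat v(x)$ is unique for a.e.\ $x$. Jensen's inequality and Theorem~\ref{thm:A} give
\[
\E\big[G(x_0(T)+Z^\varsigma)-c(Z^\varsigma)\big]\ge\Psi\big(\hat v(M(T-\varsigma b))\big)\longrightarrow\E\,\Upsilon(x_0(T)).
\]
Thus the nonnegative optimality gap of $Z^\varsigma$ tends to zero in $L^1$. The claim follows from the compactness of $A$.
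\end{proof}

\subsection{Dispersed delays and interaction through the distribution}

\begin{theorem}\label{thm:B}
Suppose that Assumption~\ref{ass:B} holds and $\pi_\Delta$ is dispersed. Then there is exactly one mean field equilibrium $u$. Nash equilibria exist for every $N$, and every $\boldsymbol\alpha\in\mathcal E^{N,\epsilon}(v_0)$ satisfies
\[
\max_i\|\alpha^i-u\|\le C(n_1,\ell,L,R,h_*)\big(\omega_N+\sqrt\epsilon\big).
\]
\end{theorem}

\begin{proof}
Both existence statements follow from Lemma~\ref{lem:monotone}. Fix $\kappa>0$ and take the blocks of Lemma~\ref{lem:blocks} with $\tau_*=1$. Put
\[
B:=\bigcup_jB_j,\qquad H_j:=\underline\sigma^2\big(s(r_j')-s(r_j)\big),\qquad\lambda_j:=L+LD/\sqrt{H_j}.
\]
Since $|B_j|\le\vartheta\sqrt T$ and $|B_j|/\sqrt{H_j}\le\vartheta/\underline\sigma$, we can choose $\vartheta$ so that
\begin{equation}\label{eq:contraction}
\ell\sqrt{n_1}\,L^2\lambda_j|B_j|\le\tfrac12\qquad\text{for all }j .
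\end{equation}

\emph{Step 1: the game played by the blocks.} Let $T_0:=T-b$ and $T_j:=s(r_j')$. Take $0\le j\le J$, $x\in\mathbb R$, and a measure $\zeta$ on $A$ of mass $1-\sum_{k>j}|B_k|$. Let $\mathfrak G_j(\zeta,x)$ be the mean field game of the ranks in $\bigcup_{k>j}B_k$ with distribution and state
\[
\zeta+\sum_{k>j}\int_{B_k}\delta_{\alpha_\tau}\,d\tau\qquad\text{and}\qquad x+M(T)-M(T_j).
\]
Its two sequences of monotone iterates are measurable functions of $(\tau,\zeta,x)$ and of the increments of $M$ after $T_j$. By independence, $\F_{T_j}$-measurable parameters may be substituted into them. Consequently, if the equilibrium is unique for all deterministic $(\zeta,x)$, then it is unique for $\F_{T_j}$-measurable parameters and is obtained by substitution.

We prove uniqueness by backward induction. The game $\mathfrak G_J$ has no players. Assume uniqueness for $\mathfrak G_j$, and let $\psi(v,\zeta,x)$ be the expectation of $p(v,\cdot,\cdot)$ at its equilibrium distribution and state. Suppose that $W_1(\zeta,\zeta')\le w$. By \eqref{eq:shift}, the equilibrium of $\mathfrak G_j(\zeta',x)$ is a subsolution of $\mathfrak G_j(\zeta,x+L^2w)$, so it lies below the equilibrium of the latter game. Therefore
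\begin{equation}\label{eq:psi}
\psi(v,\zeta',x)\le\psi(v,\zeta,x+L^2w).
\end{equation}
The component $\psi_k(v,\zeta,\cdot)$ is within $LD$ of the $L$-Lipschitz function $x\mapsto\E\,p_k(v,\delta_0,x+M(T)-M(T_j))$. Let $h:=\operatorname{Var}(M(T_j)-M(s(r_j)))\ge H_j$, and let $P_h$ act on $x$. By \eqref{eq:heat}, $P_h\psi_k$ is $\lambda_j$-Lipschitz in $x$. By \eqref{eq:psi}, it is then $L^2\lambda_j$-Lipschitz in $\zeta$.

Let $\alpha$ be an equilibrium of $\mathfrak G_{j-1}(\zeta,x)$. The measure $\zeta^\alpha:=\zeta+\int_{B_j}\delta_{\alpha_\tau}d\tau$ is $\HH_{r_j}$-measurable, and the later blocks play the equilibrium of $\mathfrak G_j(\zeta^\alpha,x+M(T_j)-M(T_{j-1}))$. So the marginal gain of a rank $\tau\in B_j$ is
\[
\E\big[(P_h\psi)\big(v,\zeta^\alpha,x+M(s(r_j))-M(T_{j-1})\big)\,\big|\,\HH_\tau\big].
\]
For two equilibria $\alpha,\alpha'$, let $d$ be the essential supremum of $|\alpha-\alpha'|$ on $B_j\times\Omega$. Then $W_1(\zeta^\alpha,\zeta^{\alpha'})\le|B_j|d$, and \eqref{eq:contraction} gives $d\le d/2$. The two equilibria agree on $B_j$, hence also on the later blocks. This completes the induction.

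\emph{Step 2: barriers.} Let $\widetilde\BR_x\alpha$ be the best response of all ranks to the state $x_0(T)+x$ and the distribution
\[
\tilde z^\alpha:=(1-|B|)\delta_0+\int_B\delta_{\alpha_\tau}\,d\tau .
\]
By Step 1, $\widetilde\BR_x$ has a unique fixed point $u^x$. It is nondecreasing in $x$, and it is a function of $M(T_0)+x$ and of the later increments of $M$. Applying \eqref{eq:heat} to each component gives
\begin{equation}\label{eq:barriers}
\|u^x-u^{-x}\|\le2n_1Rx/\sqrt{h_*},\qquad x\ge0 .
\end{equation}
We have $W_1(z^\alpha,\tilde z^\alpha)\le D\kappa$. By \eqref{eq:shift}, for $x\ge L^2D\kappa$ every mean field equilibrium is a subsolution for $\widetilde\BR_x$ and a supersolution for $\widetilde\BR_{-x}$. It therefore lies between $u^{-x}$ and $u^x$. Since $\kappa$ is arbitrary, \eqref{eq:barriers} proves uniqueness.

\emph{Step 3: rate.} Let $\hat\alpha^i$ be the exact best response of follower $i$ to $\boldsymbol\alpha$, so that $|\hat\alpha^i-\alpha^i|\le\sqrt{2\ell\epsilon}$. Let $\gamma:=\max_i\hat\alpha^i$, componentwise. In $z^{N,i}$, replace each $\alpha^j$ first by $\hat\alpha^j$ and then by $\gamma$, and use \eqref{eq:sampling} conditionally on $\F_T$. This gives
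\[
\E\big[p_k(v,z^{N,i},x_0(T))\,\big|\,\F_T\big]\le p_k(v,\tilde z^\gamma,x_0(T))+Lw,\qquad w:=\sqrt{2\ell\epsilon}+C\omega_N+D\kappa .
\]
With $x:=L^2w$ we get $\hat\alpha^i\le\widetilde\BR_x\gamma$ for all $i$. Hence $\gamma$ is a subsolution, and $\gamma\le u^x$. Likewise $\min_i\hat\alpha^i\ge u^{-x}$. The equilibrium $u$ lies between the same barriers. We conclude from \eqref{eq:barriers} by letting $\kappa\to0$.
\end{proof}

\subsection{Clustered delays}

\begin{theorem}\label{thm:clustered}
Suppose that Assumption~\ref{ass:A} holds with $g$ nondecreasing. Suppose that the least Lipschitz constant $\Gamma$ of $\beta\circ g$ exceeds $1$, and that
\[
|\CC\cap(0,1-1/\Gamma)|>0 .
\]
There are $\sigma_*>0$ and $N_*<\infty$, depending only on $c,g,R,T$ and $\pi_\Delta$, such that $\overline\sigma\le\sigma_*$ implies
\[
\inf_{v_0\in\mathcal U_0}\ \inf_{N_*\le N\le\infty}\|\overline\alpha^N-\underline\alpha^N\|>0 .
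\]
\end{theorem}

\begin{proof}
Take $\tau_1,K,\KK$ from Lemma~\ref{lem:window} with $\tau_*=1-1/\Gamma$, and put $\theta:=1-\tau_1>1/\Gamma$. We write $\overline\alpha,\underline\alpha,\eta$ for $\overline\alpha^N,\underline\alpha^N,\eta_N$, assume $\overline\sigma\le1$, and set
\[
X^\alpha_\tau:=M(s(\tau))+\int_0^\tau\alpha_r\,dr .
\]
In Steps 1--3, all constants and smallness conditions depend only on $c,g,R,T,\pi_\Delta$.

\emph{Step 1: two conventions.} Let $\phi_x(v):=G(x+\theta v)-\theta c(v)$ on $A$. Each maximizer satisfies $v=\beta(g(x+\theta v))$. Suppose that the maximizer $v(x)$ were unique for every $x$. Then $x\mapsto x+\theta v(x)$ would be continuous and onto $\mathbb R$, and it would be a right inverse of $\chi(\xi):=\xi-\theta\beta(g(\xi))$. So $\chi$ would be injective, hence increasing, which contradicts $\theta\Gamma>1$.

Thus for some $x^*$ the least and greatest maximizers of $\phi_{x^*}$ satisfy $v_-<v_+$. Put $y_\pm:=g(x^*+\theta v_\pm)$. Then $\beta(y_\pm)=v_\pm$, so $y_-<y_+$. Let $w:=(v_+-v_-)/4$ and fix $\kappa\in(0,1)$ with
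\[
(1+3\ell+2R)\kappa\le w/2,\qquad8\kappa\le y_+-y_- .
\]
Take $\tau_0$ and $m$ as in \eqref{eq:window}. The interval
\[
I:=\big[x^*-m(v_+-w),\ x^*-m(v_-+w)\big]
\]
has length $2mw$. We claim that, when $\overline\sigma$ and $\eta$ are small enough,
\begin{align}
\E[g(X^{\overline\alpha})|\HH_{\tau_0}]&\ge y_+-2\kappa\quad\text{on }\{X^{\overline\alpha}_{\tau_0}\ge\min I\},\label{eq:high}\\
\E[g(X^{\underline\alpha})|\HH_{\tau_0}]&\le y_-+2\kappa\quad\text{on }\{X^{\underline\alpha}_{\tau_0}\le\max I\}.\label{eq:low}
\end{align}
Reversing the signs of states and actions exchanges the two statements, so we prove only \eqref{eq:high}.

\emph{Step 2: the ranks above $\tau_1$.} Put $x:=x^*+mw/2$ and $\Xi:=M(T)-M(s(\tau_1))$. For a strategy $\gamma$ on $(\tau_1,1)$, let $\widetilde X^\gamma:=x+\Xi+\int_{\tau_1}^1\gamma_\tau\,d\tau$. The iterates
\[
\gamma^0:=R,\qquad\gamma^{k+1}_\tau:=\beta(y^k_\tau),\qquad y^k_\tau:=\E[g(\widetilde X^{\gamma^k})|\HH_\tau]-\eta,
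\]
decrease to a fixed point $\gamma$, and $(\gamma,\Xi)$ is independent of $\HH_{\tau_1}$. Consider
\[
\widetilde\Psi(\alpha):=\E\Big[G(\widetilde X^\alpha)-\int_{\tau_1}^1\big(c(\alpha_\tau)+\eta\alpha_\tau\big)\,d\tau\Big],\qquad q^k:=v_+\wedge\gamma^k .
\]
Since $G$ is convex and $q^{k+1}\le q^k\le\gamma^k$,
\[
\widetilde\Psi(q^k)-\widetilde\Psi(q^{k+1})\le\E\int_{\tau_1}^1\big[y^k_\tau(q^k_\tau-q^{k+1}_\tau)-c(q^k_\tau)+c(q^{k+1}_\tau)\big]\,d\tau\le0 .
\]
The last inequality holds because $q^{k+1}_\tau=\beta(y^k_\tau)$ wherever $q^{k+1}_\tau<q^k_\tau$. In the limit, $\widetilde\Psi(v_+\wedge\gamma)\ge\widetilde\Psi(v_+)$. Let $\bar q\le v_+$ be the average of $v_+\wedge\gamma$ over $(\tau_1,1)$. Jensen's inequality for $c$ and the bound $\E\,\Xi^2\le\overline\sigma^2T$ give
\begin{equation}\label{eq:gap}
\E[\phi_x(v_+)-\phi_x(\bar q)]\le C(\overline\sigma+\eta).
\end{equation}
For $v<v_+$ we have
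\[
\phi_x(v_+)-\phi_x(v)=\big[\phi_{x^*}(v_+)-\phi_{x^*}(v)\big]+\int_{x^*}^x\big[g(r+\theta v_+)-g(r+\theta v)\big]\,dr>0 .
\]
Indeed, both terms are nonnegative. If the first vanishes, then $\beta(g(x^*+\theta v))=v<v_+$, so the integrand is positive at $r=x^*$. By compactness and \eqref{eq:gap}, $\E[v_+-\bar q]\to0$ as $\overline\sigma+\eta\to0$. Hence, for small $\overline\sigma$ and $\eta$,
\begin{equation}\label{eq:fast}
\E\,g(\widetilde X^\gamma)\ge\E\,g(x^*+\Xi+\theta\bar q)\ge y_+-\kappa .
\end{equation}

\emph{Step 3: the ranks between $\tau_0$ and $\tau_1$.} For $\tau\in[\tau_0,\tau_1]$, define the decreasing events
\[
S_\tau:=\{X^{\overline\alpha}_{\tau_0}\ge\min I\}\cap\big\{M(s(r))-M(s(\tau_0))\ge-\kappa(r-\tau_0)\text{ for all }r\in[\tau_0,\tau]\big\}\in\HH_\tau .
\]
Consider the strategy
\[
\alpha_\tau:=\begin{cases}
\overline\alpha_\tau&\text{for }\tau<\tau_0,\\
\beta(y_+-3\kappa)&\text{for }\tau\in\KK\cap[\tau_0,\tau_1],\text{ on }S_\tau,\\
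\gamma_\tau&\text{for }\tau>\tau_1,\text{ on }S_{\tau_1},\\
-R&\text{otherwise.}
\end{cases}
\]
On $S_{\tau_1}$, \eqref{eq:window} gives
\[
X^\alpha_{\tau_1}\ge\min I-\kappa m+m(v_+-3\ell\kappa)-2R\kappa m\ge x,
\]
and so $X^\alpha\ge\widetilde X^\gamma$. By \eqref{eq:sandwich}, $\alpha\le\BR_N\alpha$ on $(\tau_1,1)$. By \eqref{eq:fast},
\begin{equation}\label{eq:success}
\E[g(X^\alpha)|\HH_{\tau_1}]\ge y_+-\kappa\quad\text{on }S_{\tau_1}.
\end{equation}

Now let $\tau\in\KK\cap[\tau_0,\tau_1]$. The set $S_\tau\setminus S_{\tau_1}$ is contained in
\[
O_\tau:=\big\{|M(s(\tau+t))-M(s(\tau))|>\kappa t\text{ for some }t\in(0,1]\big\},
\]
which is independent of $\HH_\tau$. Doob's inequality on each range $2^{-k-1}<t\le2^{-k}$ yields
\[
\PP(O_\tau)\le4\overline\sigma^2Q(\tau)/\kappa^2\le4K\overline\sigma^2/\kappa^2 .
\]
On $S_\tau$ we always have $X^\alpha\ge\min I-1-R-|M(T)-M(s(\tau))|$. Use this bound on $S_\tau\setminus S_{\tau_1}$ and \eqref{eq:success} on $S_{\tau_1}$. By the Cauchy--Schwarz inequality, for small $\overline\sigma$,
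\begin{equation}\label{eq:confidence}
\E[g(X^\alpha)|\HH_\tau]\ge y_+-\kappa-C\,\PP(O_\tau)^{1/2}\ge y_+-2\kappa\quad\text{on }S_\tau .
\end{equation}
If also $\eta\le\kappa$, then \eqref{eq:sandwich} shows that $\alpha\le\BR_N\alpha$ on all of $[\tau_0,1)$. Since $\BR_N$ preserves order and $\alpha=\overline\alpha$ below $\tau_0$, the strategy $\alpha\vee\overline\alpha$ is a subsolution. Lemma~\ref{lem:monotone} gives $\alpha\le\overline\alpha$. Now \eqref{eq:confidence} at $\tau=\tau_0\in\KK$ proves \eqref{eq:high}.

\emph{Step 4: the interval $I$ is reached.} By \eqref{eq:window}, there is $t_0\in[0,s(\tau_0))$ such that $|\{\tau<\tau_0:s(\tau)>t_0\}|\le\kappa m$. Up to an error of at most $R\kappa m\le mw/2$, the variable $X^{\overline\alpha}_{\tau_0}$ equals
\[
\Big(M(t_0)+\int_{\{s(\tau)\le t_0\}}\overline\alpha_\tau\,d\tau\Big)+\big(M(s(\tau_0))-M(t_0)\big).
\]
The first term is $\F_{t_0}$-measurable and is bounded in $L^2$ uniformly in $v_0$ and $N$. The second is an independent centered Gaussian variable with variance in $[\underline\sigma^2(s(\tau_0)-t_0),T]$. Hence $\PP(X^{\overline\alpha}_{\tau_0}\in I)\ge p_*$ for some $p_*>0$ independent of $v_0$ and $N$.

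On this event both \eqref{eq:high} and \eqref{eq:low} apply, because $X^{\underline\alpha}_{\tau_0}\le X^{\overline\alpha}_{\tau_0}$. Since $g(X^{\overline\alpha})\ge g(X^{\underline\alpha})$ everywhere,
\[
L\|\overline\alpha-\underline\alpha\|\ge\E\big[g(X^{\overline\alpha})-g(X^{\underline\alpha})\big]\ge p_*(y_+-y_-)/2 .\qedhere
\]
\end{proof}

\section{Stackelberg Values and the Main Theorem}\label{sec:stackelberg}

We now let the leader optimize. Since the preceding estimates are uniform in $v_0$, they pass to her values.

\begin{proposition}\label{prop:values}
Suppose that the hypotheses of Theorem~\ref{thm:A} or of Theorem~\ref{thm:B} hold. In the first case, suppose also that $g$ is nondecreasing or that $\epsilon\ge\ell\eta_N^2$. Then, with $C=C(n_1,\ell,L,L_0,R,h_*)$,
\[
|\mathcal J^{0,N}(v_0,\boldsymbol\alpha)-\mathcal J^0(v_0)|\le C(\omega_N+\sqrt\epsilon)\qquad\text{for all }v_0\in\mathcal U_0,\ \boldsymbol\alpha\in\mathcal E^{N,\epsilon}(v_0),
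\]
and $|V^{N,\epsilon}_\pm-V|\le C(\omega_N+\sqrt\epsilon)$.
\end{proposition}

\begin{proof}
Given $\F_T$, the actions $u_{\tau^i}[v_0]$ are independent with law $z[v_0]$. Coupling them with $\alpha^i_{\tau^i}$ and using \eqref{eq:sampling}, we get
\[
\E\,W_1(z^N,z[v_0])\le\max_i\|\alpha^i-u[v_0]\|+C\omega_N .
\]
Theorem~\ref{thm:A} or \ref{thm:B} gives the first bound. The second follows because every set $\mathcal E^{N,\epsilon}(v_0)$ is nonempty.
\end{proof}

Thus a control that is optimal in Problem~\ref{pb:MF} is nearly optimal in Problem~\ref{pb:N}, whichever equilibria the followers select against it and against its competitors.

\begin{theorem}\label{thm:main}
Fix the leader's dynamics as in Section~\ref{sec:formulation}, and a law $\pi_\Delta$ on $[a,b]$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\pi_\Delta$ is dispersed.
\item[(ii)] For every action box and cost satisfying Assumption~\ref{ass:A}, and every $v_0$, there is exactly one mean field equilibrium.
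\item[(iii)] The same holds with Assumption~\ref{ass:B} in place of Assumption~\ref{ass:A}.
\item[(iv)] For every action box and cost satisfying Assumption~\ref{ass:B}, and every cost of the leader as in Section~\ref{sec:formulation}, $V^{N,0}_+-V^{N,0}_-\to0$.
\end{enumerate}
When they hold, both values in (iv) converge to $V$ at rate $\mathcal O(\omega_N)$.

For the cost \eqref{eq:LQ} with a given $L>1$, the mean field equilibrium is unique for all $R>0$ if and only if $|\CC\cap(0,1-1/L)|=0$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:A} and \ref{thm:B} and Proposition~\ref{prop:values}, (i) implies (ii)--(iv) and the rate.

For \eqref{eq:LQ} we have $\ell=1$ and $\Gamma=L$. Theorem~\ref{thm:A} gives uniqueness if $|\CC\cap(0,1-1/L)|=0$. Suppose that this measure is positive. Dividing actions and states by $R$ produces the same game on $[-1,1]$, with volatility at most $\overline\sigma/R$. For large $R$, Theorem~\ref{thm:clustered} gives $c_*>0$ such that $\|\overline\alpha^N-\underline\alpha^N\|\ge c_*$ for all $v_0$ and all $N_*\le N\le\infty$. The case $N=\infty$ proves the last assertion.

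Finally, suppose that (i) fails. By Lemma~\ref{lem:laws}, $|\CC\cap(0,1-1/L)|>0$ for large $L$. The game just constructed satisfies both assumptions, so (ii) and (iii) fail. Take $f_0=0$ and $h_0(x,z)=\bar z$. For each $v_0$, the leader's costs at the two symmetric Nash equilibria differ by $\|\overline\alpha^N-\underline\alpha^N\|$. Hence $V^{N,0}_+\ge V^{N,0}_-+c_*$ for $N\ge N_*$, and (iv) fails.
\end{proof}

\begin{remark}\label{rem:adapted}
A leader with adapted controls can undo the effect of dispersion. Let $a>0$ and $dx_0=v_0\,dt+dW_0$, with
\[
v_0(t)=-a^{-1}\big(W_0(T-a)-W_0(T-b)\big)\mathbf 1_{\{t>T-a\}} .
\]
Every follower then has the same forecast $M(T-b)$. For the cost \eqref{eq:LQ}, the strategy $\alpha_\tau\equiv R\operatorname{sign}(M(T-b)-x)$ is a mean field equilibrium for each $|x|<R(1-1/L)$, whatever $\pi_\Delta$ is.
\end{remark}

\section{Conclusion and Future Works}\label{sec:conclusion}

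In the single-response model, and for the two classes of costs considered, the square-root condition \eqref{eq:dispersed} decides whether the leader always faces a unique reaction. It also decides whether all equilibria of the finite games converge to a common limit. When it holds, they converge at the sampling rate, uniformly over the delay laws on $[a,b]$.

We do not know whether \eqref{eq:dispersed} is sufficient for vector actions without complementarities, since the proof of Lemma~\ref{lem:stability} uses the order of the real line. It also remains to identify the adapted controls of the leader that preserve uniqueness. Finally, our results do not settle the solvability hypotheses of the dynamic model in \cite{BHWY}, where the followers act continuously and can learn from the mean field.

\appendix

\section{Proofs of the Lemmas in Section~\ref{sec:formulation}}\label{app:laws}

\subsection{Proof of Lemma~\ref{lem:laws}}

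Let $\delta=T-s(\tau)$. If $\delta$ is not an atom, then $\PP(T-\Delta\le s(\tau))=\tau$. So, for $0<t\le1-\tau$ and $h>0$,
\[
s(\tau+t)-s(\tau)\le h\iff t\le\pi_\Delta([\delta-h,\delta]).
\]
Taking $h=Kt^2$ shows that $\tau\in\CC$ exactly when the lower limit in \eqref{eq:dispersed} is positive. If $\delta$ is an atom, that limit is infinite. In this case $s$ is constant on a right neighborhood of $\tau$, and so $\tau\in\CC$, apart from countably many $\tau$. Hence $|\CC|$ is the $\pi_\Delta$-measure of the set where the limit is positive. This proves the first claim and the claim about atoms. If $\pi_\Delta$ is absolutely continuous, then $\pi_\Delta([\delta-h,\delta])=\mathcal O(h)$ a.e., by Lebesgue's differentiation theorem.

For the Cantor law, $s$ jumps by at least $(b-a)(1-2\varrho)\varrho^{k-1}$ at each point of $2^{-k}\mathbb Z\cap(0,1)$. Between two consecutive such points it varies by at most $(b-a)\varrho^k$. Let $t_k$ be the distance from $\tau$ to the next point of $2^{-k}\mathbb Z$ on its right. For a.e.\ $\tau$ we have $\liminf_k2^kt_k=0$, because the binary expansion contains arbitrarily long runs of ones. By the Borel--Cantelli lemma, we also have $t_k\ge2^{-k}k^{-2}$ for large $k$.

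If $\varrho\ge1/4$, then for large $k$ the quotient defining $\CC$ at $t=2t_k$ is at least a constant times $(2^kt_k)^{-2}$. So it is unbounded. If $\varrho<1/4$, then for large $k$ and $t_{k+1}\le t<t_k$ it is at most $(b-a)\varrho^k4^{k+1}(k+1)^4$. So it is bounded.\qed

\subsection{Proof of Lemma~\ref{lem:blocks}}

For each $\tau\in(0,\tau_*)\setminus\CC$ there are arbitrarily small $t>0$ with
\[
2t/\kappa\le\vartheta\sqrt{s(\tau+t)-s(\tau)} .
\]
The corresponding intervals $[\tau-2t/\kappa,\tau+t]\subset(0,\tau_*)$ form a Vitali cover of a set of full measure in $(0,\tau_*)$. Choose finitely many disjoint ones with total length at least $\tau_*-\kappa/2$. For each of them set $(l_j,r_j,r_j'):=(\tau-2t/\kappa,\tau,\tau+t)$. The pieces $[r_j,r_j']$ have total length $\frac\kappa2\sum_j|B_j|\le\kappa/2$, which proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:window}}

We first show that $Q<\infty$ a.e.\ on $\CC$, by the argument used for the Marcinkiewicz integral \cite[Chapter I]{Stein}. Let $\nu$ be the measure with $\nu([\tau,\tau'))=s(\tau')-s(\tau)$. Then
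\[
Q(\tau)\le\frac43\int_{[\tau,1]}\frac{\nu(dr)}{(r-\tau)^2}.
\]
By inner regularity, it suffices to treat a nonempty compact set $F\subset(0,1)$ on which $\nu([\tau,\tau+t))\le K't^2$ for all $t>0$. Such a set is covered by at most $1+1/t$ intervals $[\tau,\tau+t)$ with $\tau\in F$. Letting $t\to0$ gives $\nu(F)=0$.

Let $(l,l+d)$ be a component of $(\min F,2)\setminus F$, so that $l\in F$. For $r$ in this component, $\int_{F\cap[0,r]}(r-\tau)^{-2}d\tau\le(r-l)^{-1}$. Moreover,
\[
\int_{(l,l+d)}\frac{\nu(dr)}{r-l}\le\sum_{k\ge0}\frac{K'(2^{-k}d)^2}{2^{-k-1}d}=4K'd .
\]
Summing over the components and using Tonelli's theorem gives $\int_FQ\,d\tau<\infty$.

Suppose that $s$ is strictly increasing on $(0,\tau_*)$. Choose $K$ with $|\KK\cap(0,\tau_*)|>0$, and let $\tau_1\in(0,\tau_*)$ be a density point of $\KK$. Any $\tau_0\in\KK$ close enough to $\tau_1$ on its left satisfies \eqref{eq:window}.

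Otherwise, let $(l,l')$ be a maximal open subinterval of $(0,\tau_*)$ on which $s$ is constant, and let $\tau_1$ be its midpoint. Then $Q$ is bounded on $(l,\tau_1]$, and we take $K$ to be a bound. Any $\tau_0>l$ close enough to $l$ satisfies \eqref{eq:window}.\qed

\section{Proof of Lemma~\ref{lem:stability}}\label{app:stability}

We may assume that $\kappa<1-\tau_*$.

\emph{Step 1: a discrete decoupling field.} Take the blocks of Lemma~\ref{lem:blocks} and put $H_j:=\underline\sigma^2(s(r_j')-s(r_j))$. As for \eqref{eq:contraction}, we can choose $\vartheta$ so that
\[
L+LR/\sqrt{H_j}\le1/(2\ell|B_j|),\qquad1\le j\le J .
\]
Add the block $B_{J+1}:=[\tau_*+\kappa,1]$. Together the blocks miss a set of measure at most $2\kappa$. Divide them into intervals $I_1,\dots,I_n$, listed from left to right, with left endpoints $t_k$ and lengths $m_k\le\rho$. Put
\[
M_k:=M(s(t_k)),\qquad M_{n+1}:=x_0(T),\qquad h_k:=\operatorname{Var}(M_{k+1}-M_k).
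\]
Starting from $U_{n+1}:=g$, define
\begin{equation}\label{eq:field}
V_k:=P_{h_k}U_{k+1},\qquad U_k(x)=V_k\big(x+m_k\beta(U_k(x))\big).
\end{equation}
If $\ell m_k\operatorname{Lip}V_k<1$, the contraction principle defines $U_k$ and gives
\[
1/\operatorname{Lip}U_k\ge1/\operatorname{Lip}V_k-\ell m_k\ge1/\operatorname{Lip}U_{k+1}-\ell m_k .
\]
By induction we also have $|U_k-P_{h_k+\dots+h_n}g|\le LR(m_k+\dots+m_n)\le LR$.

On $B_{J+1}$ the reciprocal Lipschitz constants therefore stay above $1/L-\ell|B_{J+1}|\ge\ell\kappa$. If $I_k$ is the last interval of $B_j$ with $j\le J$, then $h_k\ge H_j$, and \eqref{eq:heat} gives $\operatorname{Lip}V_k\le L+LR/\sqrt{H_j}$. So on $B_j$ the reciprocals stay above $\ell|B_j|$. Thus \eqref{eq:field} is solvable for all $k$, and all $U_k,V_k$ are $\Lambda$-Lipschitz for some $\Lambda\ge L$ independent of $\rho$. From now on $\rho\le1/(2\ell\Lambda)$.

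The lower bound on the slopes does not involve $\Lambda$:
\begin{equation}\label{eq:onesided}
x\mapsto U_k(x)+Lx\quad\text{and}\quad x\mapsto V_k(x)+Lx\quad\text{are nondecreasing.}
\end{equation}
This holds for $g$ and is preserved by $P_h$. To pass from $V_k$ to $U_k$, write $U_k=V_k\circ\Phi_k$, where $\Phi_k(x):=x+m_k\beta(U_k(x))$ is increasing. If $x<x'$ and $U_k(x')<U_k(x)$, then $0\le\Phi_k(x')-\Phi_k(x)\le x'-x$. Hence $U_k(x')-U_k(x)\ge-L(x'-x)$, as required. It follows that the difference quotients of $\Phi_k$ lie in $[1-\ell Lm_k,\,1+\ell\Lambda m_k]$.

\emph{Step 2: discretization of $Y$.} Put $y_k:=Y_{t_k}$, $y_{n+1}:=Y$, and
\[
X_k:=M_k+\sum_{j<k}m_j\beta(y_j),\qquad\Theta:=\sum_k\int_{I_k}|Y_\tau-y_k|\,d\tau .
\]
Orthogonality of martingale increments gives $\E\,\Theta^2\le\rho\,\E Y^2$. Moreover,
\begin{equation}\label{eq:discretization}
|X_{n+1}-x_0(T)-Z(Y)|\le2R\kappa+\ell\Theta .
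\end{equation}
Therefore $|Y-g(X_{n+1})|\le\eta'+\zeta$, where
\[
\eta':=\eta+2LR\kappa,\qquad\zeta:=(e(Y)-\eta)^++\ell L\Theta .
\]
Let $\zeta_k:=\E[\zeta|\HH_{t_k}]$ and $\zeta_{n+1}:=\zeta$.

\emph{Step 3: backward comparison.} Start from $\mu_{n+1}=\eta'$, $d_{n+1}=0$, $q_{n+1}=1$, and set
\[
\mu_k:=\frac{\mu_{k+1}}{1-\ell Lm_k},\qquad d_k:=d_{k+1}+\ell m_k\mu_k,\qquad q_k:=\frac{q_{k+1}}{1-\ell\Lambda m_k}.
\]
We claim that
\begin{equation}\label{eq:backward}
y_k\le U_k(X_k+d_k)+\mu_k+q_k\zeta_k .
\end{equation}
This holds for $k=n+1$. If it holds for $k+1$, conditioning on $\HH_{t_k}$ gives
\[
y_k\le V_k\big(X_k+d_{k+1}+m_k\beta(y_k)\big)+\mu_{k+1}+q_{k+1}\zeta_k .
\]
Let $y:=y_k-\mu_k$. The number $X_k+d_k+m_k\beta(y)$ exceeds the argument of $V_k$ above by an amount in $[0,\ell m_k\mu_k]$. By \eqref{eq:onesided} and the definition of $\mu_k$,
\[
y-V_k\big(X_k+d_k+m_k\beta(y)\big)\le q_{k+1}\zeta_k .
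\]
As a function of $y$, the left side has slope at least $1-\ell\Lambda m_k$ and vanishes at $U_k(X_k+d_k)$. This proves \eqref{eq:backward}.

Since $(1-t)^{-1}\le\exp(2t)$ on $[0,1/2]$, we have
\[
\mu_k\le\mu:=\exp(2\ell L)\,\eta',\qquad d_k\le d:=\ell\mu,\qquad q_k\le q:=\exp(2\ell\Lambda).
\]
Using \eqref{eq:onesided} once more, we obtain
\begin{equation}\label{eq:backward2}
y_k\le U_k(X_k+d)+\mu'+q\zeta_k,\qquad\mu':=\mu+Ld .
\end{equation}

\emph{Step 4: forward comparison.} For $x\in\mathbb R$, define a process that does not depend on $Y$ by
\[
\widehat X_1(x):=M_1+x,\qquad\widehat X_{k+1}(x):=\Phi_k(\widehat X_k(x))+M_{k+1}-M_k .
\]
Take $x_*:=d+\ell\exp(2\ell L)\mu'$ and $D_k:=\widehat X_k(x_*)-X_k-d$. By \eqref{eq:backward2},
\[
D_{k+1}\ge a_kD_k-\ell m_k(\mu'+q\zeta_k),
\]
where $a_k\in[1-\ell Lm_k,1+\ell\Lambda m_k]$ is a random difference quotient of $\Phi_k$. With $\Pi_k:=a_1\cdots a_k$, iteration gives
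\[
D_{n+1}\ge\Pi_n\Big(D_1-\ell\mu'\sum_k\frac{m_k}{\Pi_k}\Big)-\ell q\sum_k\frac{\Pi_n}{\Pi_k}m_k\zeta_k .
\]
We have $1/\Pi_k\le\exp(2\ell L)$, so the bracket is nonnegative by the choice of $x_*$. We also have $\Pi_n/\Pi_k\le\exp(\ell\Lambda)$. With $K_\kappa:=\ell\exp(3\ell\Lambda)$, this proves the upper bound in
\begin{equation}\label{eq:forward}
\widehat X_{n+1}(-x_*)-K_\kappa\sum_km_k\zeta_k\le X_{n+1}\le\widehat X_{n+1}(x_*)+K_\kappa\sum_km_k\zeta_k .
\end{equation}
The lower bound follows by applying the same argument to $-M$, $-Y$, $-g(-\cdot)$ and $-\beta(-\cdot)$.

\emph{Step 5: conclusion.} The variable $\widehat X_{n+1}(x)-x_0(T)-x$ is bounded by $R$. It is a function of $M_1+x$ and of the later increments of $M$, and $\operatorname{Var}M_1\ge h_*$. By \eqref{eq:heat},
\[
\E\big[\widehat X_{n+1}(x_*)-\widehat X_{n+1}(-x_*)\big]\le2x_*\big(1+R/\sqrt{h_*}\big)\le C(\eta+\kappa),
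\]
where $C$ depends only on $\ell,L,R,h_*$. The barriers $\widehat X_{n+1}(\pm x_*)$ in \eqref{eq:forward} are the same for $Y$ and $Y'$. Subtract the two estimates, take expectations and use \eqref{eq:discretization}. Letting $\rho\to0$ with $\Lambda$ fixed removes the terms containing $\Theta$ and proves the lemma.\qed

\end{document}
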